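# A FLATTEST SLOPE METHOD THAT IS OPTIMAL UP TO A CONSTANT UNDER A MONOTONE PICARD CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A version of Wu's flattest slope method for choosing the Tikhonov regularization parameter is presented. It does not use the noise level. Its error is compared with the least combined approximation and propagated error over parameters between the extreme singular values. Suppose that the singular vector coefficients of the exact solution are nonincreasing in magnitude and those of the inverted noise are nondecreasing. Then, for every matrix of full column rank, the worst-case error ratio of the method is within an absolute factor of the best possible one, which is determined explicitly up to that factor. If the singular values decay like a power of the index, the ratio is bounded independently of the dimension $n$, whereas the simple L-curve and quasi-optimality rules can lose a factor of order $n^{1/3}$. For Wu's model problem, the chosen parameter is within a constant factor of the optimal one for every smoothness exponent, provided a certain spectral constant is bounded.

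**Key words.** discrete ill-posed problems, discrete Picard condition, Tikhonov regularization, flattest slope method, oracle inequality.

**AMS subject classifications.** 65F22.

## 1. Introduction.

We consider the discrete ill-posed problem

$$\min_x\|Ax-b\|,\qquad A\in\mathbb R^{m\times n},\quad b=b^{exact}+b^{error},\tag{1.1}$$

where the size of $b^{error}$ is unknown and all norms are 2-norms. The matrix has the singular value decomposition $A=\sum_{i=1}^n\sigma_iu_iv_i^T$ with $\sigma_1\ge\dots\ge\sigma_n>0$. Put

$$\gamma_i=\frac{u_i^Tb}{\sigma_i},\qquad \xi_i=\frac{u_i^Tb^{exact}}{\sigma_i},\qquad \zeta_i=\frac{u_i^Tb^{error}}{\sigma_i},$$

and assume $\gamma\neq0$. We wish to estimate $x^{exact}=\sum_i\xi_iv_i$. Only the sum $\gamma=\xi+\zeta$ is observed, and any pair $(\xi,\zeta)$ with this sum is called a *splitting* of $b$.

Tikhonov regularization minimizes $\|Ax-b\|^2+\lambda^2\|x\|^2$, which gives

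$$x_\lambda=\sum_if_i\gamma_iv_i,\qquad f_i=\frac{\sigma_i^2}{\sigma_i^2+\lambda^2}.\tag{1.2}$$

The parameter is sought in $J=[\sigma_n,\sigma_1]$. The squared approximation error, the squared propagated error, and their sum are

$$B(\lambda)=\sum_i(1-f_i)^2\xi_i^2,\qquad V(\lambda)=\sum_if_i^2\zeta_i^2,\qquad E=B+V.\tag{1.3}$$

We always have $\|x_\lambda-x^{exact}\|^2\le2E(\lambda)$. If $\xi_i\zeta_i=0$ for all $i$, then $E(\lambda)$ is exactly the squared error. With $E_*=\min_JE$, the *error ratio* of a vector $y$ is

$$\|y-x^{exact}\|/\sqrt{E_*}.$$

The main result, Theorem 6.5, concerns splittings in which $|\xi_i|$ is nonincreasing and $|\zeta_i|$ is nondecreasing. For each matrix $A$ it determines, up to an absolute factor, the smallest error ratio that a parameter choice method can guarantee on this class. It also shows that a flattest slope method attains this order.

## 2. Motivation.

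Wu's flattest slope (f-slope) method [14] has two steps. One first locates, by inspection, a portion of the curve $(\mu,\|x_\lambda\|)$, $\mu=\ln(1/\lambda)$, that is insensitive to perturbations. One then takes the flattest point of that portion. The analysis in [14] omits the first step and studies the minimizer of

$$H(\lambda)=\frac14\frac{d}{d\mu}\|x_\lambda\|^2=\sum_if_i^2(1-f_i)\gamma_i^2.\tag{2.1}$$

Its theorems concern the model

$$\xi_i=\begin{cases}\sigma_i^\alpha,&i\le p,\\0,&i>p,\end{cases}\qquad
\zeta_i=\begin{cases}0,&i\le p,\\ \sigma_p^{\alpha+1}/\sigma_i,&i>p.\end{cases}\tag{2.2}$$

Theorem 8.5 of [14] confines the minimizer of the error to a window around $\sigma_p$ when $0<\alpha\le2$. Theorem 8.6 does the same for the minimizer of $H$ when $0<\alpha\le1$. Both windows depend on sums that may be as large as $n$, and the second also depends on the gaps $\sigma_j/\sigma_{j+1}$.

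Behind (2.2) lies the discrete Picard condition (DPC) [3]: the $|\xi_i|$ should fall, while the $|\zeta_i|$ are expected to rise. This general situation is treated only heuristically in [14, §8.1]. We start from its literal form.

DEFINITION 2.1. *A splitting is monotone if $|\xi_1|\ge\dots\ge|\xi_n|$ and $|\zeta_1|\le\dots\le|\zeta_n|$.*

Some restriction is needed by any method that ignores the noise level [1]. The established theory uses a Muckenhoupt-type condition on the noise and, for optimal rates, a regularity condition on the solution; see [7, 5], and [6] for discrete problems. This theory covers the quasi-optimality rule, which minimizes

$$Q(\lambda)=\Big(\sum_if_i^2(1-f_i)^2\gamma_i^2\Big)^{1/2}.\tag{2.3}$$

Kindermann and Raik [9] extended it to their simple L-curve rule, whose functional is $\sqrt H$. Under both conditions they obtain optimal rates in the smoothness range corresponding to $\alpha\le1$. An average-case analysis of quasi-optimality for spectral cut-off is given in [2].

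Raus and Hämarik [12, 13] proved, with no such conditions, that some local minimizer of $Q$ has an error ratio at most logarithmic in the ratio of the endpoints of the search range. That theorem does not identify the minimizer, and their selection rules are supported by experiments. Other methods estimate the index at which noise begins to dominate [11, 10].

This leaves the following question. Given $A$, and knowing only that the splitting is monotone, what error ratio can be guaranteed, and by which method?

## 3. The earlier rules at work.

The next two examples show that minimizing $H$ or $Q$ over $J$ is not the answer. We use $Q^2\le H$ and the weights

$$w_i(\lambda)=f_i^2(1-f_i)^2=\Big(\frac{\sigma_i}\lambda+\frac\lambda{\sigma_i}\Big)^{-4}.\tag{3.1}$$

**Example 1.** Let $A=\mathrm{diag}(1,\epsilon,\epsilon^{13})$ with $0<\epsilon<1/7$, and take (2.2) with $p=\alpha=1$. Then $\gamma=(1,\epsilon^{-1},\epsilon^{-13})$. On $[\epsilon,1]$ we have $Q^2\ge w_1\ge\epsilon^4/16$, while

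$$H(\epsilon^5)\le\epsilon^{10}+2\epsilon^6<\epsilon^4/16.$$

Both rules therefore choose $\lambda<\epsilon$ and commit an error of at least $1/(2\epsilon)$, although $E(\sigma_1)<1$. The error of the method in §5 stays bounded as $\epsilon\to0$, by Theorem 6.9(b).

**Example 2.** Let $\sigma_i=1/i$, $n=q^6$ and $p=q^5$, where $q\ge1024$ is an integer. Take the monotone splitting

$$(\xi_i,\zeta_i)=(1,0)\quad(i\le p),\qquad(\xi_i,\zeta_i)=(0,q^{-17/2}i)\quad(i>p).$$

Since $\gamma_i\le i$, we have $H(1)\le\sum_ii^{-2}<2$. If $1/n\le\lambda\le2/p$, then $w_i\ge(4q)^{-4}$ for $p/2\le i\le p$, so $Q^2\ge q/512\ge2$.

Both rules therefore choose $\lambda>2/p$. Then $1-f_i\ge1/2$ for $p/2\le i\le p$, and the squared error is at least $p/8$. On the other hand,

$$E(1/n)\le p^5/n^4+q^{-17}n^3=2q.$$

The error ratio of both rules is thus at least $n^{1/3}/4$. For the method in §5 it is bounded, by Corollary 6.6.

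## 4. The curve $(\nu,\eta)$.

The f-slope method imitates the curve $(k,\|x^{(k)}\|^2)$ of the truncated solutions $x^{(k)}=\sum_{i\le k}\gamma_iv_i$. The slopes of that curve are the numbers $\gamma_k^2$. The slope $H$, however, also reflects how densely the singular values lie near $\lambda$, and this causes the failures in §3. We therefore replace $\mu$ by a smooth count of the retained components.

Let

$$F_i=3f_i^2-2f_i^3,\qquad \nu(\lambda)=\sum_iF_i,\qquad\eta(\lambda)=\sum_iF_i\gamma_i^2=\|x_\lambda\|^2+2H(\lambda).$$

Since $df_i/d\mu=2f_i(1-f_i)$, we have $dF_i/d\mu=12w_i$. In particular, $\nu$ is a strictly decreasing function of $\lambda$. For a sequence $c$, write

$$W(\lambda)=\sum_iw_i,\qquad\langle c\rangle_\lambda=\frac1{W}\sum_iw_ic_i,$$

and define

$$P=\langle\gamma^2\rangle_\lambda^{1/2},\qquad X=\langle\xi^2\rangle_\lambda^{1/2},\qquad Z=\langle\zeta^2\rangle_\lambda^{1/2},\qquad M=\max(X,Z).$$

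Differentiation and the triangle inequality give

$$\frac{d\eta}{d\nu}=P^2=\frac{Q^2}W,\qquad|X-Z|\le P\le X+Z.\tag{4.1}$$

The slope of the new curve is thus a local average of the $\gamma_i^2$. This averaging preserves monotonicity, by the classical likelihood ratio argument [4].

LEMMA 4.1. *Let $d_i\ge0$, not all zero. If $h_i$ is nonincreasing in $i$, then $\langle hd\rangle_\lambda/\langle d\rangle_\lambda$ is nondecreasing in $\lambda$. If $h_i$ is nondecreasing, the quotient is nonincreasing.*

*Proof.* For $s<t$, the sequence

$$\frac{w_i(t)}{w_i(s)}=\Big(\frac ts\Big)^4\Big(\frac{\sigma_i^2+s^2}{\sigma_i^2+t^2}\Big)^4$$

is nonincreasing in $i$. Apply Chebyshev's sum inequality to this sequence and $h$, with probability weights proportional to $w_i(s)d_i$. $\square$

If $|\gamma_i|$ is nonincreasing, the curve $(\nu,\eta)$ is therefore concave for every matrix, and a flatter point has $x_\lambda$ closer to the least squares solution. A curve with this property was asked for in [14, §2]. The averages also give a precise meaning to monotonicity "on the average".

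DEFINITION 4.2. *Let $K\ge1$. A splitting is $K$-admissible if*

$$X(s)\le KX(t)\quad\text{and}\quad Z(t)\le KZ(s)\qquad\text{for all }s\le t\text{ in }J.$$

By Lemma 4.1, a monotone splitting is $K$-admissible for every $K\ge1$.

## 5. The two-step flattest slope method.

### 5.1. The method.

Fix $K\ge1$.

1. Compute $P_*=\min_JP$ and the *flat portion* $I=\{\lambda\in J:P(\lambda)\le3KP_*\}$ of the curve $(\nu,\eta)$.
2. Choose $\hat\lambda\in I$ at which the curve $(\mu,\eta)$ is flattest, that is, a minimizer of $Q$ over $I$.

Here $P_*>0$, and $I$ is compact and nonempty. The results below hold for any choice among the minimizers.

### 5.2. Practical considerations.

Given the $\sigma_i$ and $\gamma_i$, one evaluation of $P$ and $Q$ takes $O(n)$ operations. The value $K=1$ suffices for monotone splittings and for all results in §§6.2–6.3.

Theorems 6.9 and 6.10 hold at every point of $I$. They therefore also cover Wu's original second step, in which $H$, or the slope of $(\mu,\|x_\lambda\|)$, is minimized over $I$.

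## 6. An analysis of the method.

Let $k(\lambda)$ be the number of indices $i$ with $\sigma_i\ge\lambda$. For $r\in J$, the *cut at $r$* is the splitting with $\xi_i=\gamma_i$ for $i\le k(r)$ and $\xi_i=0$ otherwise. Its exact solution is $x^{(k(r))}$, and its function $E$ is the true squared error.

### 6.1. The general DPC assumption.

We begin with four lemmas. The first holds for every splitting.

LEMMA 6.1. *Let $\tilde B=\sum_i(1-F_i)\xi_i^2$ and $\tilde V=\sum_iF_i\zeta_i^2$. Then:*

(a) *$Q^2\le E$ and $WM^2\le E$.*

(b) *$B\le\tilde B\le3B$, $\ V\le\tilde V\le3V$, $\ d\tilde B/d\nu=-X^2$, and $d\tilde V/d\nu=Z^2$.*

(c) *$|\nu(\lambda)-k(\lambda)|\le8W(\lambda)$.*

(d) *$\|x_s-x_t\|^2\le|\eta(s)-\eta(t)|$.*

(e) *$\|x_r-x^{(k(r))}\|\le2Q(r)$. Hence the cut at $r$ has $E_*\le4Q(r)^2$.*

(f) *If $\theta=\max(s/t,t/s)$, then $w_i(s)\le\theta^4w_i(t)$ and $E(s)\le\theta^4E(t)$.*

*Proof.* We drop the index $i$.

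(a) Apply the Cauchy–Schwarz inequality to

$$f(1-f)\gamma=f\cdot(1-f)\xi+(1-f)\cdot f\zeta$$

and use $f^2+(1-f)^2\le1$. The second bound follows from $w\le\min(f^2,(1-f)^2)$.

(b) Use $1-F=(1-f)^2(1+2f)$, $F=f^2(3-2f)$, and $dF/d\mu=12w$.

(c) If $\sigma\ge\lambda$, then $f\ge1/2$ and $1-F=w(1+2f)/f^2\le8w$. Otherwise $F=w(3-2f)/(1-f)^2\le8w$.

(d) For $0\le g\le f\le1$,

$$(3f^2-2f^3)-(3g^2-2g^3)-(f-g)^2=2(f-g)\big[f(1-f)+g(2-f-g)\big]\ge0.$$

For $s<t$, take $f=f_i(s)$ and $g=f_i(t)$, multiply by $\gamma_i^2$, and sum.

(e) We have $(1-f)^2\le4w$ when $f\ge1/2$, and $f^2\le4w$ otherwise.

(f) Between $s$ and $t$, each of $f$, $1-f$ and $(\sigma/\lambda+\lambda/\sigma)^2$ changes by a factor of at most $\theta^2$. $\square$

The next lemma adapts to $X$ and $Z$ a comparison that is standard for minimization-based rules [7, 5].

LEMMA 6.2. *For a $K$-admissible splitting and $r,s,t\in J$,*

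$$M(s)\le P(s)+KM(t),\tag{6.1}$$

$$P(s)\le K\big(M(r)+M(t)\big)\quad\text{if $s$ lies between $r$ and $t$},\tag{6.2}$$

$$M(s)\le7KM(t)\quad\text{if }s\in I.\tag{6.3}$$

*Proof.* We have $X(s)\le KM(t)$ if $s\le t$, and $Z(s)\le KM(t)$ if $s\ge t$. Together with (4.1), this gives (6.1) and (6.2). If $s\in I$, then $P(s)\le3KP(t)\le6KM(t)$, and (6.3) follows from (6.1). $\square$

Call $t\in J$ *balanced* if both of the following hold:

(i) $X(t)\le2Z(t)$ or $t=\sigma_n$;

(ii) $Z(t)\le2X(t)$ or $t=\sigma_1$.

By (4.1), an unbalanced point satisfies $M\le2P$.

LEMMA 6.3. *For a $K$-admissible splitting, every balanced point $t$ satisfies $E(t)\le12K^4E_*$, and $I$ contains a balanced point.*

*Proof.* Let $t$ be balanced and let $\lambda\in J$, $\lambda<t$. For $\lambda\le s\le t$, condition (i) gives

$$X(s)\le KX(t)\le2KZ(t)\le2K^2Z(s).$$

Squaring and integrating with respect to $\nu$, we obtain

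$$\tilde B(t)-\tilde B(\lambda)\le4K^4\big(\tilde V(\lambda)-\tilde V(t)\big).$$

Hence

$$E(t)\le\tilde B(t)+\tilde V(t)\le\tilde B(\lambda)+4K^4\tilde V(\lambda)\le12K^4E(\lambda).$$

For $\lambda>t$, use (ii) and exchange $(X,\tilde B)$ with $(Z,\tilde V)$.

Now let $\lambda_0$ minimize $P$ over $J$. If it is balanced, we are done. Suppose that (i) fails at $\lambda_0$. Then $X(\lambda_0)\le2P_*$. Let $t$ be the largest point of $[\sigma_n,\lambda_0]$ at which (i) holds. Since $X>2Z$ on $(t,\lambda_0]$, continuity gives $X(t)\ge2Z(t)$. So $t$ is balanced, and

$$P(t)\le\tfrac32X(t)\le\tfrac32KX(\lambda_0)\le3KP_*.$$

If (ii) fails at $\lambda_0$, argue in the same way on $[\lambda_0,\sigma_1]$. $\square$

LEMMA 6.4. *Suppose that, for some $K$-admissible splitting, $I$ contains an unbalanced point. Then the cut at every $r\in I$ is $112K^4$-admissible.*

*Proof.* At the unbalanced point, $M\le6KP_*$. By (6.1), $M(s)\le7K^2P(s)$ for every $s\in J$. If $s$ lies between $r$ and a point $t\in J$, then (6.2) and $P(r)\le3KP(t)$ give

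$$P(s)\le7K^3\big(P(r)+P(t)\big)\le28K^4P(t).\tag{6.4}$$

Let $X_r$ and $Z_r$ be the averages belonging to the cut. By Lemma 4.1 with $d=\gamma^2$, the quotient $X_r/P$ is nondecreasing and $Z_r/P$ is nonincreasing. Thus (6.4) yields

$$X_r(s)\le28K^4X_r(t)\quad(r\le s\le t),\qquad Z_r(s)\le28K^4Z_r(t)\quad(t\le s\le r).$$

It remains to treat the other side of $r$. The function $\lambda^{-4}w_i=\sigma_i^4/(\sigma_i^2+\lambda^2)^4$ is decreasing, and so is $\lambda^{-4}W$. For $\lambda\le r\le\sigma_i$, the former lies between $\sigma_i^{-4}/16$ and $\sigma_i^{-4}$. Hence

$$X_r(s)\le4X_r(t)\qquad(s\le t\le r).$$

Likewise, $\lambda^4w_i$ and $\lambda^4W$ are increasing, and $\sigma_i^4/16\le\lambda^4w_i\le\sigma_i^4$ for $\sigma_i<r\le\lambda$. Hence

$$Z_r(s)\le4Z_r(t)\qquad(r\le t\le s).$$

For two points on opposite sides of $r$, combine the estimates through $r$. $\square$

For a nonempty set $S\subset J$, define

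$$\Lambda(S)=\sup_{s,t\in S}\frac{|k(s)-k(t)|}{W(s)+W(t)}.\tag{6.5}$$

This compares the number of singular values between two parameters with the number near them. The value $\Lambda(J)$ depends only on $A$, and $\Lambda(I)\le\Lambda(J)$ can be computed from the data.

THEOREM 6.5. *Let $A$ be any matrix of full column rank.*

(a) *For every $K$-admissible splitting,*

$$\|x_{\hat\lambda}-x^{exact}\|\le90K^5\sqrt{\Lambda(I)+8}\,\sqrt{E_*}.$$

(b) *There is a right-hand side $b$ such that, for every $\lambda\in J$, some monotone splitting of $b$ gives $x_\lambda$ an error ratio of at least $\frac14\sqrt{\Lambda(J)+8}$.*

*Consequently, the best worst-case error ratio over monotone splittings, among all rules that choose $\lambda\in J$ from $A$ and $b$, lies between*

$$\tfrac14\sqrt{\Lambda(J)+8}\qquad\text{and}\qquad90\sqrt{\Lambda(J)+8}.$$

*The method of §5 with $K=1$ satisfies the upper bound.*

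*Proof.* (a) Let $t\in I$ be balanced, and put $L=\Lambda(I)+8$. Since $Q(\hat\lambda)\le Q(t)$,

$$W(\hat\lambda)\le Q(t)^2/P_*^2\le9K^2W(t).$$

Lemma 6.1(c) then gives

$$|\nu(\hat\lambda)-\nu(t)|\le L\big(W(\hat\lambda)+W(t)\big)\le10K^2LW(t).$$

By (6.2) and (6.3), $P\le8K^2M(t)$ between $t$ and $\hat\lambda$. Using (4.1), Lemma 6.1(a),(d) and Lemma 6.3, we find

$$\|x_{\hat\lambda}-x_t\|^2\le640K^6L\,W(t)M(t)^2\le7680K^{10}LE_*.$$

Also $\|x_t-x^{exact}\|^2\le24K^4E_*\le3K^{10}LE_*$. Since $\sqrt{7680}+\sqrt3<90$, the claim follows.

(b) We use a two-point argument. Take $b=\sum_i\sigma_iu_i$, so that $\gamma_i=1$ and $Q^2=W$. There are finitely many cuts of $b$, and all are monotone. Let $\rho$ be the largest error ratio of $x_\lambda$ over these cuts. For a cut, $E$ is the true squared error, so $\rho\ge1$. By Lemma 6.1(e), for $s,t\in J$,

$$|k(s)-k(t)|^{1/2}=\|x^{(k(s))}-x^{(k(t))}\|\le2\rho\big(\sqrt{W(s)}+\sqrt{W(t)}\big).$$

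Hence $\Lambda(J)\le8\rho^2$, and $\Lambda(J)+8\le16\rho^2$. $\square$

A family of matrices therefore admits a rule with a bounded error ratio on monotone splittings if and only if $\Lambda(J)$ is bounded over the family.

COROLLARY 6.6. *Suppose that*

$$\sigma_i\le G\sigma_j\qquad\text{whenever }i\le j\le\min(2i,n).\tag{6.6}$$

*Then $k(\lambda)\le32G^4W(\lambda)$ on $J$, and $\Lambda(J)\le32G^4$. For $K$-admissible splittings, the error ratio of $x_{\hat\lambda}$ is thus bounded in terms of $G$ and $K$ alone.*

*Proof.* Let $k=k(\lambda)$ and $j=\min(k+1,n)$, so that $\sigma_j\le\lambda$. There are at least $k/2$ indices with $(k+1)/2\le i\le k$. Each has $\lambda\le\sigma_i\le G\lambda$, and hence $w_i\ge(2G)^{-4}$. This proves the first bound. The second follows from $|k(s)-k(t)|\le k(s)+k(t)$. $\square$

Condition (6.6) holds with $G=2^\beta c_2/c_1$ if $c_1i^{-\beta}\le\sigma_i\le c_2i^{-\beta}$, for any $\beta>0$. In contrast, if $\sigma_i=q^i$ with $0<q<1$, then $W$ lies between two positive constants on $J$ that depend only on $q$. The best worst-case ratio then has exact order $\sqrt n$.

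The lower bound in Theorem 6.5 uses one particular right-hand side. The next theorem gives a comparison for each right-hand side, at the cost of enlarging $K$. For fixed $A$ and $b$, let $\rho_K(y)$ be the supremum of the error ratio of $y$ over all $K$-admissible splittings of $b$.

THEOREM 6.7. *If $b$ has a $K$-admissible splitting, then for every $y\in\mathbb R^n$,*

$$\rho_K(x_{\hat\lambda})\le K^2\big(19+14\,\rho_{112K^4}(y)\big).$$

*Proof.* Fix a $K$-admissible splitting and put $\rho=\rho_{112K^4}(y)$. If $\hat\lambda$ is balanced, its error ratio is at most $\sqrt{24}K^2$ by Lemma 6.3.

Otherwise Lemma 6.4 applies. With Lemma 6.1(e), it gives for every $r\in I$

$$\|y-x_r\|\le\|y-x^{(k(r))}\|+\|x^{(k(r))}-x_r\|\le2(\rho+1)Q(r).$$

Use this at $\hat\lambda$ and at a balanced $t\in I$. Since $Q(\hat\lambda)\le Q(t)\le\sqrt{E(t)}$,

$$\|x_{\hat\lambda}-x^{exact}\|\le\big(4(\rho+1)+\sqrt2\big)\sqrt{E(t)}\le K^2(19+14\rho)\sqrt{E_*}.\qquad\square$$

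**Remark.** Reducing the search to a set that contains a good parameter, and bounding the error ratio a posteriori through $Q$, are ideas used by Raus and Hämarik [12]. Their set consists of local minimizers of $Q$. Reweighted quasi-optimality functionals appear in [2, 13].

### 6.2. A model for the $\gamma_i$.

The model (2.2) is monotone, so §6.1 applies to it for every $\alpha>0$ and every spectrum. It also has the stronger property that, for some $0<a\le1$,

$$|\xi_i|\,\sigma_i^{-a}\ \text{ is nonincreasing in }i,\tag{6.7}$$

$$|\zeta_i|\,\sigma_i^{a}\ \text{ is nondecreasing in }i.\tag{6.8}$$

In (2.2) one may take $a=\min(\alpha,1)$. We treat all splittings that satisfy (6.7) and (6.8). They are monotone, and the method does not need to know $a$.

Let $\lambda_e$ be any minimizer of $E$ over $J$, and put

$$D=\max_{\lambda\in J}\ \max\big(\langle\sigma^2/\lambda^2\rangle_\lambda,\ \langle\lambda^2/\sigma^2\rangle_\lambda\big).$$

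With $\omega_i=\min(\sigma_i/\lambda,\lambda/\sigma_i)$, both averages are at most $16\sum\omega_i^2/\sum\omega_i^4$. If $\sigma_i$ is comparable to $q^i$, both sums are comparable to $1$. If $\sigma_i$ is comparable to $i^{-\beta}$ with $\beta>1/2$, both are comparable to $\lambda^{-1/\beta}$. In these cases $D$ is bounded independently of $n$.

LEMMA 6.8.

(a) *Let $s\le t$ in $J$. Then (6.7) implies $X(s)\le(Ds/t)^aX(t)$, and (6.8) implies $Z(t)\le(Ds/t)^aZ(s)$.*

(b) *For a monotone splitting,*

$$M(\lambda_e)\le\sqrt{1+D}\,X(\lambda_e)\ \text{ if }\lambda_e<\sigma_1,\qquad M(\lambda_e)\le\sqrt{1+D}\,Z(\lambda_e)\ \text{ if }\lambda_e>\sigma_n.$$

*Proof.* (a) By Jensen's inequality, the two averages $\langle(\sigma/\lambda)^{\pm2a}\rangle_\lambda$ are at most $D^a$. Their product is at least $1$, so each is at least $D^{-a}$. By Lemma 4.1, condition (6.7) makes $X^2/\langle\sigma^{2a}\rangle_\lambda$ nondecreasing. Therefore

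$$X(s)^2\le\frac{\langle\sigma^{2a}\rangle_s}{\langle\sigma^{2a}\rangle_t}X(t)^2\le(Ds/t)^{2a}X(t)^2.$$

Under (6.8), $Z^2/\langle\sigma^{-2a}\rangle_\lambda$ is nonincreasing, and the second bound follows in the same way.

(b) Differentiation gives

$$\lambda E'(\lambda)=4W\big(\langle\xi^2/f\rangle_\lambda-\langle\zeta^2/(1-f)\rangle_\lambda\big).$$

The sequences $\xi_i^2$ and $1/f_i=1+\lambda^2/\sigma_i^2$ are oppositely ordered. So are $\zeta_i^2$ and $1/(1-f_i)=1+\sigma_i^2/\lambda^2$. By Chebyshev's sum inequality,

$$X^2\le\langle\xi^2/f\rangle_\lambda\le(1+D)X^2,\qquad Z^2\le\langle\zeta^2/(1-f)\rangle_\lambda\le(1+D)Z^2.$$

Finally, $E'(\lambda_e)\ge0$ if $\lambda_e<\sigma_1$, and $E'(\lambda_e)\le0$ if $\lambda_e>\sigma_n$. $\square$

THEOREM 6.9. *Assume (6.7) and (6.8), and let $\lambda$ be any point of $I$.*

(a) *With $T=D\big(7K\sqrt{1+D}\big)^{1/a}$,*

$$T^{-1}\le\lambda/\lambda_e\le T\qquad\text{and}\qquad\|x_\lambda-x^{exact}\|\le\sqrt2\,T^2\sqrt{E_*}.$$

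(b) *Suppose that every interval $[s,2s]$ contains at most $\ell$ singular values, counted with multiplicity. Then, however large the gaps $\sigma_j/\sigma_{j+1}$ are,*

$$\|x_\lambda-x^{exact}\|\le500\,K\ell\,a^{-1/2}\min_j\sqrt{E(\sigma_j)}.$$

*Proof.* (a) If $\lambda>\lambda_e$, Lemma 6.8 and (6.3) give

$$0<M(\lambda_e)\le\sqrt{1+D}\,(D\lambda_e/\lambda)^aX(\lambda)\le7K\sqrt{1+D}\,(D\lambda_e/\lambda)^aM(\lambda_e).$$

Hence $\lambda/\lambda_e\le T$. If $\lambda<\lambda_e$, use $Z$ in place of $X$. The error bound follows from Lemma 6.1(f).

(b) Grouping the singular values into octaves shows that $W\le2\ell\sum_{h\ge0}16^{-h}\le3\ell$ everywhere. Let $k=k(\lambda)$. As in Lemma 6.1(e),

$$E(\lambda)\le4W(X^2+Z^2)+\sum_{i>k}\xi_i^2+\sum_{i\le k}\zeta_i^2.$$

The first term is at most $24\ell M(\lambda)^2$.

If $k<n$, then $w_{k+1}(\sigma_{k+1})=1/16$ and the monotonicity of $X$ give

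$$\xi_{k+1}^2\le16W(\sigma_{k+1})X(\sigma_{k+1})^2\le48\ell M(\lambda)^2.$$

By (6.7) and the inequality $1-4^{-a}\ge3a/4$,

$$\sum_{i>k}\xi_i^2\le\xi_{k+1}^2\sum_{i>k}\Big(\frac{\sigma_i}{\sigma_{k+1}}\Big)^{2a}\le\frac{\ell\,\xi_{k+1}^2}{1-4^{-a}}\le\frac{64\ell^2}aM(\lambda)^2.$$

The same argument, starting from $\zeta_k$ and $Z(\sigma_k)\le Z(\lambda)$, gives the same bound for $\sum_{i\le k}\zeta_i^2$. Thus $E(\lambda)\le152\ell^2M(\lambda)^2/a$.

For every $j$ we have $W(\sigma_j)\ge1/16$. Hence (6.3) and Lemma 6.1(a) give $M(\lambda)^2\le784K^2E(\sigma_j)$. Since $2\cdot152\cdot784<500^2$, the proof is complete. $\square$

For the model (2.2), part (a) compares the selected parameter directly with the minimizer of the true error. It holds for every $\alpha>0$, and $T$ does not depend on $p$. When $D$ is bounded, it does not grow with $n$ either.

**Remark.** No method can satisfy (b) with $E_*$ in place of $\min_jE(\sigma_j)$. Take $\sigma=(g,1,1/g)$ and $\gamma=(g^a,1,g^a)$ with $g>2$. The cuts with $k=1$ and $k=2$ both satisfy (6.7) and (6.8), and their exact solutions are at distance $1$. Evaluating $E$ at $\lambda^4=g^{2-a}$ and at $\lambda^4=g^{a-2}$, respectively, shows that both have $E_*\le3g^{a-2}$. This tends to $0$ as $g\to\infty$.

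### 6.3. Random perturbations.

A realization of random noise rarely satisfies (6.8). For Gaussian noise it is enough that the standard deviations do.

THEOREM 6.10. *Let $b^{error}$ be a centered Gaussian vector with arbitrary correlations. Suppose that the standard deviations $\bar\zeta_i$ of the $\zeta_i$ are not all zero and satisfy (6.8). Assume one of the following:*

(i) *$\xi$ satisfies (6.7);*

(ii) *$|\xi_i|$ is nonincreasing and (6.6) holds.*

*Then, for each $0<\delta<1$, with probability at least $1-\delta$, every $\lambda\in I$ satisfies*

$$\|x_\lambda-x^{exact}\|^2\le C\min_{t\in J}\mathbb E\|x_t-x^{exact}\|^2.$$

*The constant $C$ depends only on $\delta$, $a$, $K$, $D$ and, in case (ii), $G$.*

*Proof.* Let $\bar Z$ and $\bar E$ be the functions belonging to the monotone pair $(\xi,\bar\zeta)$. Then

$$\bar Z^2=\mathbb EZ^2,\qquad\bar E(\lambda)=\mathbb E\,E(\lambda)=\mathbb E\|x_\lambda-x^{exact}\|^2.$$

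Let $t$ minimize $\bar E$ over $J$. Put $\bar M=\max(X(t),\bar Z(t))>0$ and $\theta=\max(\lambda/t,t/\lambda)$. Below, $C$ denotes varying constants with the stated dependence.

For fixed $\lambda$, the variable $Y=Z^2/\bar Z^2$ is distributed as $\sum c_ig_i^2$, where the $g_i$ are independent standard normal, $c_i\ge0$ and $\sum c_i=1$. For $R\ge1$, Markov's inequality gives $\mathbb P(Y>R^2)\le1/R$. Its exponential form, as in [2, Lemma 6.1], gives

$$\mathbb P(Y<R^{-2})\le e^{1/2}\,\mathbb Ee^{-R^2Y/2}=e^{1/2}\prod_i(1+R^2c_i)^{-1/2}\le e^{1/2}/R.$$

Apply these bounds at the points $2^jt\in J$, $j\in\mathbb Z$, with $R=R_02^{a|j|/2}$. The probabilities sum to at most $\delta/2$ if $R_0=R_0(\delta,a)$ is large enough.

Each $\lambda\in J$ is within a factor $2$ of such a point lying between $t$ and $\lambda$. By Lemma 6.1(f), $Z/\bar Z$ changes by a factor of at most $16$ between the two. Using Markov's inequality also for $E(t)$, we obtain $L=L(\delta,a)$ such that, with probability at least $1-\delta$,

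$$E(t)\le L\bar E(t),\qquad L^{-1}\theta^{-a/2}\le\frac{Z(\lambda)}{\bar Z(\lambda)}\le L\theta^{a/2}\quad\text{for all }\lambda\in J.\tag{6.9}$$

Assume (6.9) and let $\lambda\in I$. It suffices to prove $E(\lambda)\le C\bar E(t)$. By Lemma 6.1(f), this holds whenever $\theta\le C$. We have

$$|X(\lambda)-Z(\lambda)|\le P(\lambda)\le3KP(t)\le3K(1+L)\bar M.\tag{6.10}$$

Suppose $\lambda<t$. Then $X(\lambda)\le\bar M$, so $Z(\lambda)\le C\bar M$ by (6.10). Lemma 6.8 and (6.9) give

$$Z(\lambda)\ge L^{-1}D^{-a}(1+D)^{-1/2}\,\theta^{a/2}\bar M.$$

Hence $\theta\le C$.

Suppose $\lambda>t$. Then $Z(\lambda)\le L\theta^{a/2}(D/\theta)^a\bar M\le C\bar M$, so $X(\lambda)\le C\bar M$ by (6.10). In case (i), Lemma 6.8 gives $X(\lambda)\ge(\theta/D)^a(1+D)^{-1/2}\bar M$, and again $\theta\le C$.

In case (ii), Corollary 6.6 and Lemma 6.1(c) give $\nu(t)\le(32G^4+8)W(t)$. Since $V$ is nonincreasing and $X$ is nondecreasing, Lemma 6.1(a),(b) yields

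$$E(\lambda)\le V(t)+\tilde B(t)+X(\lambda)^2\nu(t)\le3E(t)+CW(t)\bar M^2\le C\bar E(t).\qquad\square$$

White noise has $\bar\zeta_i$ proportional to $1/\sigma_i$, so it satisfies the hypothesis for every $a\le1$. Case (i) includes geometrically decaying singular values, a setting in which the Muckenhoupt condition can fail almost surely for Gaussian noise [8].

## 7. Conclusions.

The first step of the f-slope method can be made precise by measuring slopes against a smooth count of the retained components. For monotone splittings, the resulting method has the best worst-case error ratio up to an absolute factor, for every matrix of full column rank. That ratio has order $\sqrt{\Lambda(J)+8}$. It is bounded for power decay of the singular values and has order $\sqrt n$ for geometric decay.

For the model of [14], the restriction $\alpha\le1$ is removed once the slope is minimized over the flat portion. The selected parameter is within a constant factor of the optimal one when $D$ is bounded. Arbitrary gaps are allowed when each octave holds a bounded number of singular values and the comparison is made with the best choice $\lambda=\sigma_j$.

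These results do not extend to the unrestricted minimizers of $H$ or $Q$, as §3 shows. Monotonicity replaces the Muckenhoupt and regularity conditions of [5, 7, 9], and we do not claim that it follows from them. The numerical constants have not been optimized, and no numerical experiments are reported.

## REFERENCES

[1] A. B. BAKUSHINSKII, *Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion*, USSR Comput. Math. Math. Phys., 24 (1984), pp. 181–182.

[2] F. BAUER AND M. REISS, *Regularization independent of the noise level: an analysis of quasi-optimality*, Inverse Problems, 24 (2008), 055009.

[3] P. C. HANSEN, *The discrete Picard condition for discrete ill-posed problems*, BIT, 30 (1990), pp. 658–672.

[4] S. KARLIN, *Total Positivity*, Vol. I, Stanford University Press, Stanford, 1968.

[5] S. KINDERMANN, *Convergence analysis of minimization-based noise level-free parameter choice rules for linear ill-posed problems*, Electron. Trans. Numer. Anal., 38 (2011), pp. 233–257.

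[6] S. KINDERMANN, *Discretization independent convergence rates for noise level-free parameter choice rules for the regularization of ill-conditioned problems*, Electron. Trans. Numer. Anal., 40 (2013), pp. 58–81.

[7] S. KINDERMANN AND A. NEUBAUER, *On the convergence of the quasioptimality criterion for (iterated) Tikhonov regularization*, Inverse Probl. Imaging, 2 (2008), pp. 291–299.

[8] S. KINDERMANN, S. PEREVERZYEV JR., AND A. PILIPENKO, *The quasi-optimality criterion in the linear functional strategy*, Inverse Problems, 34 (2018), 075001.

[9] S. KINDERMANN AND K. RAIK, *A simplified L-curve method as error estimator*, Electron. Trans. Numer. Anal., 53 (2020), pp. 217–238.

[10] E. LEVIN AND A. Y. MELTZER, *Estimation of the regularization parameter in linear discrete ill-posed problems using the Picard parameter*, arXiv:1607.00938, 2016.

[11] D. P. O'LEARY, *Near-optimal parameters for Tikhonov and other regularization methods*, SIAM J. Sci. Comput., 23 (2001), pp. 1161–1171.

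[12] T. RAUS AND U. HÄMARIK, *Heuristic parameter choice in Tikhonov method from minimizers of the quasi-optimality function*, arXiv:1708.02149, 2017.

[13] T. RAUS AND U. HÄMARIK, *Q-curve and area rules for choosing heuristic parameter in Tikhonov regularization*, arXiv:1809.02061, 2018.

[14] L. WU, *A parameter choice method for Tikhonov regularization*, Electron. Trans. Numer. Anal., 16 (2003), pp. 107–128.
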